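# Metarounding Is Asymptotically Optimal at Polylogarithmic Congestion Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The metarounding algorithm of Carr and Vempala serves any collection of requests that have $r$-approximation heuristics with congestion $O(r\cdot OPT+\log N)$, where $N$ is the number of edges. With the usual sharpening, its guarantee is the Chernoff threshold for mean $r\cdot OPT$ and failure probability $1/N$. We show that for every fixed rational $r\ge1$, and every value of $OPT$ from 1 to polylogarithmic, it is NP-hard to reach the threshold for failure probability $1/N^{1-\epsilon}$. Consequently, if $P\ne NP$, congestion $a\cdot r\cdot OPT+b\ln N$ is achievable in polynomial time exactly when $a\ge b(e^{1/b}-1)$. For $r=1$ the lower bound holds in undirected graphs, with each request asking for a given number of internally disjoint paths between two vertices. For that problem it is NP-hard to distinguish congestion 1 from congestion $(1-\epsilon)\ln N/\ln\ln N$.

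## 1 Introduction

An algorithm that rounds a linear program at random usually ends with a Chernoff bound and a union bound, and one may suspect that these steps are wasteful. We examine this suspicion for the *generalized congestion* problem of Carr and Vempala [2].

An instance consists of a graph with $N$ edges and $m$ requests, each of which is satisfied by certain sets of edges. Every request comes with an LP relaxation, given explicitly or by a separation oracle. It also comes with an *$r$-approximation heuristic*: a polynomial-time algorithm that, for any positive edge costs, finds a satisfying set of cost at most $r$ times the LP optimum. We must choose one satisfying set per request so as to minimize the *congestion*, the largest number of chosen sets that share an edge. The minimum is denoted by $OPT$.

Carr and Vempala turn a fractional solution of each request into a distribution on integral solutions, losing a factor $r$ on every edge, and then sample independently. On graphs with $n$ vertices they obtain congestion $2er\cdot OPT+6\log n$. To state the best form of this guarantee, define $B(\mu,\lambda)$, for $\mu,\lambda>0$, as the solution $B>\mu$ of

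$$B\ln(B/\mu)-B+\mu=\lambda .$$

This is the point at which the Chernoff bound for mean $\mu$ equals $e^{-\lambda}$. Raghavan's method of conditional expectations [17], applied to the distributions of [2], gives congestion at most

$$B(r\cdot OPT,\ \ln N). \tag{1}$$

We recall the argument in section 5. Our subject is whether any other algorithm can do better.

### 1.1 Path congestion.

When every request asks for a path, (1) is the bound of Raghavan and Thompson [18, 17], and it gives an approximation ratio of $(1+o(1))\ln N/\ln\ln N$. In directed graphs, Chuzhoy, Guruswami, Khanna and Talwar [4] proved a lower bound of $\Omega(\log N/\log\log N)$. In undirected graphs, Andrews et al. [1] proved the much smaller bound $\Omega(\log\log N/\log\log\log N)$. Both results assume that NP does not have certain randomized quasi-polynomial time algorithms. Neither determines a leading constant or involves $r$.

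Exact thresholds are known for neighboring objectives. They include Feige's threshold for set cover [8], which became an NP-hardness result through [13, 12, 6], and the Poisson threshold of Paccagnan and Gairing [16] for the total cost in a congestion game.

### 1.2 Multipath congestion.

A connection that must survive failures needs several disjoint paths. Srinivasan [19] and Chekuri and Idleman [3] gave $O(\log N/\log\log N)$ approximations for versions of this problem. We consider four types of request in an undirected graph.

- **(A)** An $s_i$–$t_i$ path that stays within a given vertex set $V_i$.
- **(B)** A set of $k_i$ internally vertex-disjoint $s_i$–$t_i$ paths, where $k_i$ is part of the input.
- **(C)** A set of edge-disjoint paths that match a given vertex set $A_i$ to a given vertex set $A_i'$ of the same size, in any order.
- **(D)** A perfect matching of the subgraph induced by a given vertex set $V_i$.

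These are flow and matching problems, so all have $r=1$. Types (B) and (C) may use the whole graph. For these two, the strongest lower bound we know of is the doubly logarithmic one inherited from [1].

### 1.3 Generalized congestion.

Call a function $\mu(N)$ *moderate* if it takes positive integer values, is computable in time polynomial in $N$, and is bounded by a polynomial in $\ln N$. Our results are the following.

**Theorem 1** *Fix $0<\epsilon<1$ and a moderate function $\mu=\mu(N)$. In undirected graphs with $N$ edges, it is NP-hard to distinguish*

$$OPT\le\mu\qquad\text{from}\qquad OPT>B(\mu,(1-\epsilon)\ln N).$$

*This holds when all requests have type (A), when all have type (B), and when all have type (D). If $\mu\ge2$, it also holds when all have type (C).*

With $\mu=1$, the theorem shows that $\ln N/\ln\ln N$ is the approximation threshold for types (A), (B) and (D), including the leading constant. With $\mu$ about $\ln^2N$, it shows that the additive error $\sqrt{2\,OPT\ln N}$ cannot be reduced by any constant factor.

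**Theorem 2** *Fix a rational $r>1$, a number $0<\epsilon<1$ and a moderate function $\mu=\mu(N)$. For requests with polynomial-time separation oracles and $r$-approximation heuristics, it is NP-hard to distinguish*

$$OPT\le\mu\qquad\text{from}\qquad OPT>B(r\mu,(1-\epsilon)\ln N).$$

**Corollary 1** *Assume $P\ne NP$, and fix a rational $r\ge1$ and constants $a,b>0$. Generalized congestion with $r$-approximation heuristics has a polynomial-time algorithm with congestion at most $a\cdot r\cdot OPT+b\ln N$ if and only if*

$$a\ge b\,(e^{1/b}-1).$$

For example, $(e-1)\,r\cdot OPT+\ln N$ is achievable, and neither coefficient can be lowered while the other is kept. The requests in Theorem 2 are built for the purpose of the proof. We do not obtain a new lower bound for unrestricted paths or for multicast trees.

The proof of Theorem 1 follows the plan used for set cover [8, 12]: label cover is composed with a gadget that accounts for almost all of the instance, and the gadget is derandomized in blocks, as in [14]. The additional difficulty is that a path forgets its past. If two alternative routes of a request share an edge, the path can switch between them. We therefore construct a gadget that attains the Chernoff exponent although each request meets each edge under at most one label. We place copies of it along the layers of a label cover product in the style of [5], where a path never needs what it has forgotten. For Theorem 2 we hide the cheap solutions in a list-decodable code, an idea used for submodular optimization by Dobzinski and Vondrák [7].

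## 2 The main tool: portals

We start with some properties of $B$. It is continuous, increasing in both arguments, and homogeneous of degree one. Also $B(1,\lambda)=(1+o(1))\lambda/\ln\lambda$ as $\lambda\to\infty$. Write $\Delta(\mu,\lambda)=B(\mu,\lambda)-\mu$.

**Lemma 1** *We have*

$$B(\mu,\lambda)=\min_{t>0}\frac{\mu(e^t-1)+\lambda}{t},\tag{2}$$

*with the minimum attained at $e^t=B(\mu,\lambda)/\mu$. Moreover, for $\mu\ge1$:*

*(a) $\Delta(\mu,\lambda)\ge\max\{\sqrt{2\mu\lambda},\ \Delta(1,\lambda)\}$.*

*(b) $\Delta(\mu,\kappa^2\lambda)\le\kappa\,\Delta(\mu,\lambda)$ for $0<\kappa\le1$.*

*(c) $B(\mu+1,\ \lambda-B(1,\lambda))\le B(\mu,\lambda)$ whenever $\lambda>B(1,\lambda)$.*

**Proof.** Let $B=B(\mu,\lambda)$. The function $Bt-\mu(e^t-1)$ has maximum value $\lambda$, attained at $e^t=B/\mu$. This gives (2), and hence

$$\Delta(\mu,\lambda)=\min_{t>0}\frac{\mu(e^t-1-t)+\lambda}{t}.$$

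Part (a) follows from $e^t-1-t\ge t^2/2$ and monotonicity in $\mu$. For (b), replace the optimal $t$ by $\kappa t$ and use $e^{\kappa t}-1-\kappa t\le\kappa^2(e^t-1-t)$. For (c), the optimal $t$ for $(\mu,\lambda)$ satisfies $e^t=B(1,\lambda/\mu)\le B(1,\lambda)$. Use this $t$ in (2) to bound the left side. $\square$

Fix constants $d\ge1$ and $\eta$, where $1/\eta$ is an integer that is at least 20. Let $\lambda$ be an integer that is large in terms of $d$ and $\eta$, and let $\mu$ be an integer with $1\le\mu\le\lambda^d$. Asymptotic notation in this section refers to $\lambda\to\infty$ and is uniform in $\mu$.

Choose an integer $C$ with $B(\mu,\lambda)-2\le C\le B(\mu,\lambda)$. Let $K$ be the least power of two with $K\mu\ge C/\eta$, and put $s=K\mu$. By Lemma 1,

$$C/\eta\le s\le\lambda^{O(1)},\qquad \sqrt\mu+\sqrt\lambda=o(C-\mu).\tag{3}$$

Let $I$ be a finite set of requests and $\Lambda$ a finite set of labels.

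**Definition 1** *A* portal *is a set of pairs $(i,\ell)\in I\times\Lambda$ in which each request occurs at most once and each label at most $\mu$ times. Its* load *under an assignment $g:I\to\Lambda$ is the number of its pairs with $g(i)=\ell$.*

**Definition 2** *A label is* heavy *for $g$ if it is assigned to more than $|I|/(2s^2)$ requests, and* light *otherwise. The assignment is* scattered *if at most $\eta|I|$ requests receive heavy labels.*

A constant assignment puts load at most $\mu$ on every portal. We show that a short list of portals detects all scattered assignments.

**Theorem 3** *Suppose $|\Lambda|\ge2$ and $|I|\ge2s|\Lambda|$. In time polynomial in $|I|$ and $e^\lambda$, one can list at most $2|I|^3|\Lambda|\,e^{(1+4\eta)\lambda}$ portals such that every scattered assignment puts load at least $B(\mu,(1-6\eta)\lambda)$ on one of them.*

### 2.1 Constructing the Portals

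Call the elements of $\Lambda\times\mathbf Z_K\times[\mu]$ *cells*. The $s$ cells with first coordinate $\ell$ form *row* $\ell$. An injection $\sigma$ from cells to $I$, together with a map $\phi:\Lambda\to\mathbf Z_K$, defines the portal

$$\{(\sigma(\ell,\phi(\ell),u),\ \ell)\ :\ \ell\in\Lambda,\ u\in[\mu]\}.\tag{4}$$

Given $g$ and $\sigma$, a cell in row $\ell$ is *lit* if $g$ assigns $\ell$ to the request placed there. The load of (4) is the number of lit cells that $\phi$ *selects*, meaning those of the form $(\ell,\phi(\ell),u)$.

Call a set of cells *regular* if its size is within $4\sqrt s$ of $s$ and at least $(1-2\eta)s$ of its cells are alone in their rows. We first choose $\sigma$ and then $\phi$.

**Lemma 2** *One can list at most $|I|^3$ injections $\sigma$ such that, for every scattered $g$, one of them makes the set of lit cells regular.*

**Proof.** Take a prime $p$ with $|I|/2\le p\le|I|$. Since $p\ge s|\Lambda|$, we can identify the cells with distinct elements of $\mathbf F_p$. Order $I$ cyclically. For each window of $p$ consecutive requests, identify the window with $\mathbf F_p$ and list all maps $x\mapsto\alpha x+\beta$ with $\alpha\ne0$.

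Let $g$ be scattered. By averaging, some window has at most $\eta p$ requests with heavy labels. Let $f_\ell$ be the fraction of this window with label $\ell$. Light labels have $f_\ell\le1/s^2$.

Choose $\alpha\neq0$ and $\beta$ at random. Any two distinct cells receive a uniformly random pair of distinct requests from the window. Thus a cell in row $\ell$ is lit with probability $f_\ell$. Two cells of that row are both lit with probability at most $f_\ell^2$. Two cells in different rows $\ell,\ell'$ are both lit with probability $f_\ell f_{\ell'}\,p/(p-1)$.

The number of lit cells in any fixed set of rows therefore has mean $x\le s$ and variance at most $x+x^2/(p-1)\le2s$. It deviates from its mean by more than $4\sqrt s$ with probability at most $1/8$. Apply this to all rows, where the mean is $s$, and to the light rows, where it is at least $(1-\eta)s$.

The probability that some light row has two lit cells is at most $\binom s2\sum_{\ell\text{ light}}f_\ell^2\le1/2$. Hence some map avoids all three bad events. Since $4\sqrt s\le\eta s$, its lit cells form a regular set. $\square$

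We will split the rows into $J$ blocks and obtain a large deviation in each block separately. Put

$$J=\lceil\sqrt\lambda\rceil,\qquad s_0=\lfloor(1-2\eta)s/J\rfloor,\qquad h=\lfloor s_0C/s\rfloor,$$

and let $p_0$ be the probability of at least $h$ successes in $s_0$ independent trials with success probability $1/K$.

**Lemma 3** $p_0\ge e^{-(1+3\eta)\lambda/J}/(s+1)$.

**Proof.** Let $D(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. By (3), $s_0(C-\mu)/s\ge1$, so $1/K=\mu/s\le h/s_0\le C/s$. The standard lower bound on a binomial term gives

$$(s+1)\,p_0\ \ge\ e^{-s_0D(h/s_0\,\|\,\mu/s)}\ \ge\ e^{-(s/J)\,D(C/s\,\|\,\mu/s)}.$$

Let $\lambda'=C\ln(C/\mu)-C+\mu=\int_\mu^C\ln(x/\mu)\,dx$. Then $(C-\mu)^2/(2C)\le\lambda'\le\lambda$. Using $\ln x\le x-1$, we obtain

$$\begin{aligned}
s\,D(C/s\,\|\,\mu/s)&\le C\ln\frac C\mu-(s-C)\frac{C-\mu}{s-\mu}\\
&=\lambda'+\frac{(C-\mu)^2}{s-\mu}\ \le\ \Big(1+\frac{2C}{s-\mu}\Big)\lambda .
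\end{aligned}$$

Finally, $2C/(s-\mu)\le2\eta/(1-\eta)\le3\eta$. $\square$

The next lemma uses two standard tools.

- *Perfect hashing* [9]. For every $k$ there is an explicit list of at most $2|\Lambda|$ maps $\Lambda\to[k^2]$ such that every set of at most $k$ labels is mapped injectively by one of them.
- *Nisan's generator* [15]. For $K$ a power of two, integers $R,w\ge2$ and $0<\delta<1$, there is an efficiently computable map from seeds of $O(\log R\cdot\log(KRw/\delta))$ bits to $\mathbf Z_K^R$ with the following property. Every branching program of width $w$ that reads the $R$ symbols once, in order, accepts a generated string and a uniform string with probabilities that differ by at most $\delta$.

**Lemma 4** *One can list at most $2|\Lambda|e^{(1+4\eta)\lambda}$ maps $\phi$ such that, for every regular set, one of them selects at least $\mu+(1-3\eta)\Delta(\mu,\lambda)$ of its cells.*

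**Proof.** Let $R=4s^2$ and $Z=\lceil4JK/p_0\rceil$. Let $\Gamma$ be Nisan's generator for width $2s+1$ and error $p_0/(2K)$. By Lemma 3, we may take its seed length to be $k=O(\sqrt\lambda\log\lambda)$, with $2^k\ge Z$. View seeds as elements of $\mathbf F_{2^k}$, and fix a set of $Z$ elements of this field. We list one map for each choice of

1. a map $\psi:\Lambda\to[R]$ from the perfect hash family;
2. a partition of $[R]$ into $J$ nonempty intervals;
3. two seeds $\omega,\omega'$;
4. elements $a_1,\dots,a_J$ of the fixed set.

When $\psi(\ell)$ lies in interval $j$, we set $\phi(\ell)=\Gamma(\omega+a_j\omega')_{\psi(\ell)}$. By Lemma 3, the number of maps is at most

$$2|\Lambda|\,R^J\,4^k\,Z^J\le2|\Lambda|\,e^{(1+3\eta)\lambda+O(\sqrt\lambda\log\lambda)},$$

which is within the stated bound.

Consider a regular set of size $T\le2s$. Choose $\psi$ injective on the rows that the set meets, and rename these rows by their images. Choose the intervals so that each contains at least $s_0$ cells that are alone in their rows. Let $T_j$ be the number of cells of the set in interval $j$. Call a string in $\mathbf Z_K^R$ *good for $j$* if it selects at least $h+(T_j-s_0)/K$ of them.

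A uniform string is good for $j$ with probability at least $p_0/K$. To see this, fix $s_0$ of the lone cells. With probability $p_0$, at least $h$ of them are selected. The remaining cells lie in other rows, so their selection is independent of this event. Adding a constant of $\mathbf Z_K$ to all symbols of a string produces $K$ strings, which together select each remaining cell exactly once. So at least $(T_j-s_0)/K$ remaining cells are selected with probability at least $1/K$.

Goodness can be tested by a counter with $2s+1$ states. Hence a generated string is good for $j$ with probability at least $p_0/(2K)$. For random $\omega,\omega'$, the $Z$ seeds $\omega+a\omega'$ are uniform and pairwise independent. By Chebyshev's inequality, the probability that none of them generates a string good for $j$ is at most $2K/(p_0Z)\le1/(2J)$. Some pair $\omega,\omega'$ therefore works for all $j$.

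With the corresponding $a_1,\dots,a_J$, the number of selected cells is at least

$$Jh+\frac{T-Js_0}{K}\ \ge\ \mu+\frac{Js_0}{s}(C-\mu)-J-4\sqrt\mu .$$

By (3), the right side is $\mu+(1-2\eta-o(1))\Delta(\mu,\lambda)$. $\square$

**Proof of Theorem 3.** List the portals (4) for all $\sigma$ from Lemma 2 and all $\phi$ from Lemma 4. Both lists are explicit and can be written down in the stated time. A scattered assignment puts load at least $\mu+(1-3\eta)\Delta(\mu,\lambda)$ on one of these portals. By Lemma 1(b), this is at least $B(\mu,(1-6\eta)\lambda)$. $\square$

## 3 The generic reduction

A *label cover* instance is a bipartite multigraph with an alphabet $\Sigma$, $|\Sigma|\ge2$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. We call its edges *constraints*. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* of the instance is the largest fraction of constraints that a labeling can satisfy. We use the following theorem of Dinur and Steurer [6, Corollary 1.4], which builds on [13].

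> For every constant $d'>0$, given an instance of size $n$, with at most $n$ vertices, constraints and labels, it is NP-hard to distinguish value 1 from value at most $(\ln n)^{-d'}$.

Take $\eta,d,\lambda,\mu,s$ as in section 2, with $n$ large and $\ln n\le\lambda\le\ln^2n$. Put $q=2/\eta$ and $\Lambda=\Sigma^q$. We build requests of type (A) as follows.

1. For each $q$-tuple $(e_1,\dots,e_q)$ of constraints, with $e_j=(u_j,v_j)$, create $2s|\Lambda|$ requests. For $j=0,\dots,q$, each of them *visits* the *site* $(v_1,\dots,v_j,u_{j+1},\dots,u_q)$ of layer $j$.

2. At each visited site, apply Theorem 3 to the set of requests that visit it. Represent every listed portal by an edge on two new vertices.

3. For each request $i$, each site it visits and each $\ell\in\Lambda$, create a path called *lane* $\ell$. It passes, in any order, through the portal edges of that site whose portals contain $(i,\ell)$. Before, between and after these edges it has runs of three new edges. A lane with no portal edges is a single such run. All its vertices other than portal endpoints are new.

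4. For each request $i$, add vertices $s_i$ and $t_i$. Join $s_i$ to the start of each of its lanes in layer 0, and join the end of each of its lanes in layer $q$ to $t_i$. For $1\le j\le q$, join the end of its lane $\ell$ in layer $j-1$ to the start of its lane $\ell'$ in layer $j$, where $\ell'$ is obtained by applying $\pi_{e_j}$ to coordinate $j$ of $\ell$. Omit this edge if the map is undefined there.

5. Let $V_i$ consist of $s_i$, $t_i$ and the vertices of the lanes of request $i$.

Call the resulting graph $G=(V,E)$. Every edge other than a portal edge is *private* to the request that created it, and has an endpoint that belongs to no other $V_i$. The portal edges are vertex-disjoint. Hence $G[V_i]$ consists exactly of the lanes of $i$ and its edges from step 4.

Call a sequence of labels $\ell_0,\dots,\ell_q$ a *route* of request $i$ if step 4 joins the corresponding lanes consecutively.

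**Lemma 5** *The $s_i$–$t_i$ paths in $G[V_i]$ are exactly the paths that traverse the lanes of a route.*

**Proof.** A request occurs at most once in a portal, so the lanes of $i$ are vertex-disjoint. Orient $G[V_i]-s_i$ along the lanes and toward higher layers. This orientation is acyclic and every outdegree is at most one. So the graph is a forest, and the component of $t_i$ is oriented toward $t_i$. After its first edge, an $s_i$–$t_i$ path must follow the orientation. $\square$

**Lemma 6** *Suppose the label cover instance has value $\delta\le1/(4q^2s^4)$. For any choice of routes, there is a site at which the labels used by the visiting requests form a scattered assignment.*

**Proof.** At each site, fewer than $2s^2$ labels are heavy for the assignment used there. So there are $2s^2$ functions from sites to $\Lambda$ such that each heavy label of each site is the value of one of them at that site.

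Choose a request uniformly at random, and fix layers $j<j'$. Suppose that its labels in both layers are heavy. Along a route, coordinate $j'$ changes only on entering layer $j'$. So for two of our functions $F,F'$, possibly equal,

$$\pi_{e_{j'}}\big(F(\text{site in layer }j)_{j'}\big)=F'(\text{site in layer }j')_{j'}.\tag{5}$$

Fix $F$, $F'$ and all constraints of the request except $e_{j'}$. The site in layer $j$ then depends only on $u_{j'}$, and the site in layer $j'$ only on $v_{j'}$. Thus (5) says that a fixed labeling satisfies a random constraint, which has probability at most $\delta$. Both labels are therefore heavy with probability at most $4s^4\delta\le1/q^2$.

Let $X$ be the number of layers in which the request has a heavy label. Since $X\le1+\binom X2$, we have $\mathbf E[X]\le1+\binom{q+1}2/q^2\le2$. Hence at most a fraction $2/(q+1)\le\eta$ of all visits use heavy labels. The same bound holds at some site. $\square$

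Since $s\le\lambda^{O(1)}$ and $\lambda\le\ln^2n$, we can fix $d'$ so that $(\ln n)^{-d'}\le1/(4q^2s^4)$ for all large $n$.

**Lemma 7** *The instance has $m=n^{O(1)}$ requests and at most $n^{O(1)}e^{(1+4\eta)\lambda}$ edges, where the exponents depend only on $\eta$. It can be built in time polynomial in $n$ and $e^\lambda$. If the label cover value is 1, then $OPT\le\mu$. If the value is at most $(\ln n)^{-d'}$, then $OPT\ge B(\mu,(1-6\eta)\lambda)$.*

**Proof.** For large $n$ we have $\mu\le s\le n$, $|\Lambda|\le n^q$ and $m\le2n^{2q+1}$. There are at most $(q+1)m$ sites, and at most $m$ lanes pass through any portal edge. The bounds on size and time follow from Theorem 3.

A labeling that satisfies every constraint gives each site a label in $\Lambda$, coordinate by coordinate. These labels form a route for every request. All requests at a site then use the same label, so each portal edge has congestion at most $\mu$. Private edges have congestion at most one.

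If the value is small, then by Lemmas 5 and 6 every solution induces a scattered assignment at some site. The congestion of a portal edge is the load of its portal, so Theorem 3 gives the bound. $\square$

### 3.1 Examples

We now express the same instance with the other three types of request. In each case, every solution of request $i$ contains the portal edges of some route. Conversely, every route yields a solution that uses no other portal edges. The number of edges grows by a factor $O(m)$ at most.

*Vertex-disjoint paths.* Let $W_i=V\setminus V_i$. For every $i$ and every $w\in W_i$, join $w$ to $s_i$ and to $t_i$ by paths of length two with new middle vertices. Request $i$ asks for $|W_i|+1$ internally disjoint $s_i$–$t_i$ paths.

A route gives such a family, together with the $|W_i|$ new paths of request $i$, and the new edges have congestion one. Conversely, one path of any such family avoids $W_i$. Every new vertex has degree two and a neighbor in $W_i$, because $W_i$ contains the terminals of all other requests. So that path also avoids the new vertices, and it lies in $G[V_i]$.

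*Edge-disjoint paths.* Put $s_i$ in $A_i$ and $t_i$ in $A_i'$. Subdivide every private edge of each request $j$, using four consecutive new vertices for each $i\ne j$. Put the outer two of these four in $A_i$ and the inner two in $A_i'$.

A route gives a solution in which the added terminals are paired by single edges. The subdivided edges have congestion at most two, which is why we assume $\mu\ge2$. Conversely, a vertex of degree two that is an end of one path cannot be interior to another. So the path from $s_i$ can neither cross a private edge of another request nor end inside one. It must reach $t_i$ along a route.

*Perfect matchings.* Let $M_i$ consist of the odd-numbered edges of each lane of $i$. This matching covers $V_i\setminus\{s_i,t_i\}$ and contains no portal edge. The path of every route is augmenting for $M_i$, and augmenting along it gives a perfect matching of $G[V_i]$ with the same portal edges as the route. Conversely, if $M$ is a perfect matching of $G[V_i]$, then $M\triangle M_i$ contains an $s_i$–$t_i$ path. The portal edges of this path belong to $M$.

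**Proof of Theorem 1.** Take $\eta\le\epsilon/12$, and choose $d$ so that $\mu(N)=o(\ln^dN)$. Given a label cover instance of size $n$, set

$$N=n^A,\qquad \mu=\mu(N),\qquad\lambda=\lfloor(1-5\eta)\ln N\rfloor,$$

where $A$ is a large integer constant. Instances of bounded size can be solved directly, so assume that $n$ is large.

Apply Lemma 7, followed by the appropriate transformation above. The number of edges is at most $n^{O(1)}N^{1-\eta}$, with an exponent that does not depend on $A$. For large $A$ this is at most $N$, and we add isolated edges to make it exactly $N$. The reduction takes polynomial time. The theorem follows because $(1-6\eta)\lambda>(1-\epsilon)\ln N$. $\square$

## 4 Hiding the factor $r$

Fix a rational $r>1$, and let $\mu'=\lceil r\mu\rceil-1$. Then $\mu\le\mu'<r\mu\le\mu'+1$. Start with the instance of Lemma 7 for the parameter $\mu'$, which has graph $G=(V,E)$ and $m\ge\mu'$ requests. We will replace each edge by a set $Y$ of edges. If the label cover instance is satisfiable, $\mu'$ requests will be able to share $Y$ with congestion $\mu$. Otherwise all requests that use $Y$ will meet at one edge.

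Put

$$\gamma=\frac12\Big(\frac\mu{\mu'}-\frac1r\Big),\qquad\zeta=\frac\gamma{8m}.$$

Since $r$ is a fixed rational, $1/\gamma=O(\mu)$. Let $p$ be the least prime greater than $4n/\zeta^4$, and let $Y=\mathbf F_p^3$. Then $|Y|=n^{O(1)}$, with an exponent that depends only on $\eta$.

For $j\in[\mu']$, let $Q_j$ be the set of $y\in\{0,\dots,p-1\}$ with $(y-j)\bmod\mu'<\mu$. Every element of $\mathbf F_p$ lies in exactly $\mu$ of these sets. Their densities satisfy

$$\theta_j:=\frac{|Q_j|}p\ \ge\ \frac\mu{\mu'}-\frac\mu p\ \ge\ \frac1r+\gamma .$$

Encode a labeling of the label cover instance as the coefficient vector of a polynomial over $\mathbf F_p$ of degree less than $n$. Call the polynomial a *witness* if the labeling satisfies every constraint.

**Definition 3** *A subset of $Y$ is* large *if it misses at most $|Y|/(2m)$ elements. It is* coded *if, for some witness $f$ and some $j\in[\mu']$, it equals*

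$$S(f,j)=\{(x,\alpha,\beta)\in Y:\ \alpha f(x)+\beta\in Q_j\}.$$

For a cost function $c\ge0$ on $Y$, let $w(c)$ be the least of the numbers $c(U)/r$, for $U$ large, and $c(S)$, for $S$ coded. It is NP-hard to decide whether any coded set exists, yet we can compute $w(c)$. We use the list decoder of Guruswami and Sudan [11]. Given at most $k$ points of $\mathbf F_p^2$, it finds all polynomials of degree less than $n$ that pass through more than $\sqrt{nk}$ of them, in time polynomial in $k$ and $p$.

**Lemma 8** *The number $w(c)$, and a set that attains it, can be computed in polynomial time.*

**Proof.** A cheapest large set $U$ is obtained by deleting the $\lfloor|Y|/(2m)\rfloor$ most expensive elements. If $c(U)=0$, we are done. Otherwise let $c_0>0$ be the largest cost in $U$, and put $\bar c=\min\{c/c_0,1\}$. The deleted elements have $\bar c=1$, so the average of $\bar c$ over $Y$ is at least $1/(4m)$.

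It suffices to find every coded set $S=S(f,j)$ with $c(S)<c(U)/r$. Such a set satisfies

$$\bar c(S)\le c(S)/c_0<\bar c(U)/r\le\bar c(Y)/r.$$

Hence the average of $\bar c\cdot(\theta_j-\chi^S)$ over $Y$ is at least $\gamma/(4m)=2\zeta$, where $\chi^S$ is the incidence vector of $S$. For $x,y\in\mathbf F_p$ define

$$H_j(x,y)=\mathbf E_{\alpha,\beta}\Big[\bar c(x,\alpha,\beta)\,\big(\theta_j-\mathbf 1[\alpha y+\beta\in Q_j]\big)\Big].$$

We have shown that $\mathbf E_x[H_j(x,f(x))]\ge2\zeta$. Since $H_j\le1$, at least $\zeta p$ values of $x$ satisfy $H_j(x,f(x))\ge\zeta$.

For distinct $y$, the random variables $\alpha y+\beta$ are uniform and pairwise independent. So the functions $\theta_j-\mathbf 1[\alpha y+\beta\in Q_j]$ are orthogonal, and they have norm at most one. Bessel's inequality gives $\sum_yH_j(x,y)^2\le1$ for every $x$. Thus at most $p/\zeta^2$ points $(x,y)$ have $H_j(x,y)\ge\zeta$.

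The polynomial $f$ passes through at least $\zeta p>\sqrt{np/\zeta^2}$ of these points, so the list decoder finds it. We run the decoder for every $j$, keep the polynomials that are witnesses, and compare the costs of their coded sets with $c(U)/r$. $\square$

The new graph consists of $|Y|$ disjoint copies of $G$, so its edge set is $E\times Y$. A set of edges satisfies request $i$ if there is an $s_i$–$t_i$ path in $G[V_i]$ such that, for each edge $e$ of the path, the part of the set in $\{e\}\times Y$ contains a large set or a coded set.

For the relaxation, consider the vectors $x\in\{0,1/r,1\}^{E\times Y}$ for which there is an $s_i$–$t_i$ path in $G[V_i]$ with the following property. For each edge $e$ of the path, the restriction of $x$ to $\{e\}\times Y$ dominates either $\chi^U/r$ for a large set $U$ or $\chi^S$ for a coded set $S$. Let $P_i$ be the convex hull of these vectors.

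**Lemma 9** *The integer points of $P_i$ are exactly the solutions of request $i$. This relaxation has a polynomial-time separation oracle and an $r$-approximation heuristic.*

**Proof.** An integer point of $P_i$ is a vertex of the unit cube, so it is one of the generating vectors. The integral generating vectors are exactly the solutions.

To minimize a linear function over $P_i$, note that raising a coordinate of a generating vector to 1 gives another generating vector. So we can set the coordinates with negative cost to 1 and treat their costs as zero. For nonnegative costs $c$, give each $e\in E$ the length $w(c|_{\{e\}\times Y})$ and find a shortest $s_i$–$t_i$ path in $G[V_i]$. By Lemma 8, this yields an optimal generating vector in polynomial time.

The vertices of $P_i$ have polynomial encoding length, so the equivalence of optimization and separation [10] gives the oracle. The heuristic returns the support of the optimal vector. This is a solution, and it costs at most $r$ times the LP optimum. $\square$

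**Proof of Theorem 2.** Choose $\eta,d,N,\mu$ and $\lambda$ as in the proof of Theorem 1. For large $n$ we have $\mu'\le\lambda^d$. Take $A$ large enough that $|E||Y|\le N$, and add isolated edges, which no request needs, to reach $N$.

If the label cover value is 1, there is a witness $f$, and there are paths in $G$ with congestion at most $\mu'$. Give the requests that use an edge $e$ distinct indices $j\in[\mu']$, and let them use the sets $\{e\}\times S(f,j)$. The congestion is at most $\mu$.

If the value is small, there are no coded sets. Put $\lambda_1=(1-6\eta)\lambda$. By Lemma 7, in any solution at least $B(\mu',\lambda_1)$ of the underlying paths share an edge $e$. Each of these requests uses a large subset of $\{e\}\times Y$, and any family of at most $m$ large sets has a common element. By Lemma 1(c),

$$OPT\ \ge\ B(\mu',\lambda_1)\ \ge\ B\big(r\mu,\ \lambda_1-B(1,\lambda_1)\big)\ >\ B\big(r\mu,(1-\epsilon)\ln N\big).$$

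The last step uses $\lambda_1\ge(1-11\eta)\ln N-1$ and $B(1,\lambda_1)=o(\ln N)$. $\square$

## 5 The matching performance guarantee

For completeness we derive (1). The argument is a direct combination of [2] and [17].

**Lemma 10** *Given $r$-approximation heuristics for the requests, a solution with congestion at most $B(r\cdot OPT,\ln N)$ can be found in polynomial time.*

**Proof.** Find points $x^i$ of the relaxations that minimize $z=\max_e\sum_ix^i_e$. Then $z\le OPT$. By [2, Theorem 2], we can compute for each request a distribution on polynomially many solutions under which each edge $e$ is used with probability at most $rx^i_e$. If $z=0$, these solutions are empty. Otherwise put $\nu=rz$.

Sample independently, and let $X_e$ be the congestion of $e$. For every $y>1$,

$$\mathbf E\Big[\sum_ey^{X_e}\Big]\le N\exp(\nu(y-1)).$$

For rational $y$, the conditional expectations of this sum can be computed exactly. Fixing the requests one at a time therefore gives a solution whose sum is at most the right side.

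Let $C$ be the least integer greater than $B(\nu,\ln N)$, and take $y=C/\nu$. Then $N\exp(C-\nu)<y^C$, so the congestion is less than $C$, and hence at most $B(\nu,\ln N)$. If $C>m$, every solution meets this bound. So it suffices to try all integers $C$ in $(\nu,m]$ and keep the best solution. $\square$

**Proof of Corollary 1.** Put $t=1/b$ and $a^*=b(e^{1/b}-1)$. By (2),

$$B(\nu,\lambda)\le a^*\nu+b\lambda,$$

with equality when $\lambda=\nu(te^t-e^t+1)$. Lemma 10 therefore gives the algorithm when $a\ge a^*$.

Suppose $a<a^*$. By the equality case and continuity, there are a rational $\kappa>0$ and an $\epsilon>0$ with $B(r\kappa,1-\epsilon)>ar\kappa+b$. Take a moderate function $\mu(N)=(\kappa+o(1))\ln N$. By homogeneity, for all large $N$,

$$B(r\mu,(1-\epsilon)\ln N)>ar\mu+b\ln N .$$

An algorithm with the stated guarantee would then distinguish the two cases of Theorem 1 if $r=1$, and of Theorem 2 if $r>1$. $\square$
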